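# BitSC: Dimension-free Private Federated Self-supervised Learning and the Frobenius Threshold in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated self-supervised learning (FedSSL) trains large encoders on private, heterogeneous data. Known guarantees that protect the encoder itself deteriorate with its number of parameters $d$, unless one assumes structure such as a bounded Hessian trace. We show that a bound on the **Frobenius norm** of the Hessian is enough, and that no weaker Schatten norm is.

Our algorithm, BitSC, finds an $\alpha$-stationary point of a bounded nonconvex objective with $\mathcal O(\alpha^{-6})$ one-bit messages and $\mathcal O(\alpha^{-2})$ rounds. With $J$ clients holding $n$ records each, it attains gradient norm $\mathcal O((\rho Jn^2)^{-1/6})$ while the entire transcript is $\rho$-zCDP. These bounds do not involve $d$. They apply to the spectral contrastive objective under the assumptions of FedSC, with batch size one and no error floor.

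We prove matching lower bounds against all protocols. If the Hessian of the objective is bounded in Schatten $p$-norm, $2\le p<\infty$, the optimal private error in high dimension is $\Theta((d^{1-2/p}/\rho Jn^2)^{1/6})$.

## 1. Introduction

Self-supervised learning (SSL) fits an encoder to unlabeled data, which often belong to parties that cannot pool them. Federated learning (FL) is a natural remedy. However, a contrastive loss couples records held by different clients, so averaging local losses gives the wrong objective.

FedSC (Jing et al., 2024) handles this coupling for the spectral contrastive (SC) loss by exchanging noisy $H\times H$ correlation matrices. Its analysis leaves three problems:

- The differential privacy (DP) guarantee covers these matrices but not the encoder weights.
- Every round transmits all $d$ weights.
- The convergence bound has a floor that depends on the batch size, the number of views and $H^2\sigma^2$, where $\sigma^2$ is the variance of the privacy noise.

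The *fundamental obstacle* behind the first two problems is dimension. Privatizing or sketching a gradient adds noise in all $d$ directions. Noise of variance $s$ changes the expected loss by about $\frac s2\mathrm{Tr}\,\nabla^2\mathcal L$, and existing dimension-free analyses control this trace. A Hessian of Frobenius norm one can have trace $\sqrt d$, so these analyses do not apply under the assumptions of FedSC.

We show that the trace need not be paid. The algorithm evaluates the model under all the noise that it will inject in the future. Each step exchanges some of this simulated noise for real noise, and the trace terms cancel.

**Table 1.** Comparison with earlier guarantees.

| | Curvature bound | What is private | Dependence on $d$ |
|---|---|---|---|
| FedSC | Frobenius norm | correlation matrices | sends $d$ weights per round |
| Arora et al. (2023) | operator norm | model | error polynomial in $d$ |
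| DPZero (Zhang et al., 2024) | trace | model | at most logarithmic |
| BitSC | Frobenius norm | all messages and the model | none in error or bits |

**Contribution.**

- We give a FedSSL algorithm whose error, privacy cost and communication are independent of $d$ and $H$, for arbitrarily heterogeneous data. It also covers ordinary nonconvex empirical risk minimization (ERM).
- For objectives with bounded Hessian norm, we prove that its privacy and communication costs are optimal up to constants. The lower bounds allow unlimited computation, and the privacy bound also allows a trusted server.
- We locate the threshold. Under a Schatten $p$-norm bound, dimension-free guarantees exist if and only if $p\le2$.
- We determine, up to constants, the number of function comparisons needed to find a stationary point in the same classes.

## 2. Related Works

**Federated self-supervised learning.** The SC objective is due to HaoChen et al. (2021). Jing et al. (2024) observed that a shared correlation matrix aligns local gradients with the global one, and we use that observation. Their smoothness lemma bounds the Frobenius norm of the Hessian, but they use it only as a Lipschitz constant for the gradient.

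**Differential privacy.** Private convex ERM costs a factor $\sqrt d$ in general (Bassily et al., 2014). For nonconvex losses with bounded Hessian operator norm and $N$ records, Arora et al. (2023) obtain gradient norm $\tilde{\mathcal O}((\sqrt d/N\epsilon)^{2/3})$ and a lower bound of order $\sqrt d/N\epsilon$.

Dimension-free results are known for generalized linear models (Song et al., 2021; Arora et al., 2023) and for gradients concentrated near a fixed subspace (Li et al., 2022). Closest to our work are the results under trace or effective-rank conditions (Ma et al., 2022; Zhang et al., 2024). Similar conditions underlie dimension-free zeroth-order and federated methods (Malladi et al., 2023; Yue et al., 2023; Li et al., 2025). We know of no earlier dimension-free guarantee under a Frobenius bound alone.

**Techniques.** Our one-bit message is a form of the halfspace mechanism of Duchi et al. (2013), with public randomness as in Bassily and Smith (2015). Simulating future randomness is the random playout of online learning (Rakhlin et al., 2012). Decreasing Gaussian smoothing appears in homotopy methods (Iwakiri et al., 2022). Our contribution is to match the smoothing exactly to the noise of the messages.

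For the lower bounds, we control Fisher information as in Barnes et al. (2020) and convert it to mutual information as in Aras et al. (2019). The new ingredient there is the hard objective.

## 3. Preliminaries: Spectral Contrastive (SC) Self-supervised Learning

Let $z(x;\theta)\in\mathbb R^H$ be an encoder that is $C^2$ in $\theta\in\mathbb R^d$. Draw a record $\bar x$ from the dataset and two independent views $x,x^+\sim\mathcal A(\cdot|\bar x)$. In the form given by Jing et al. (2024), the SC objective is

$$
\mathcal L^{SC}(\theta)=-\mathsf E\big[z(x;\theta)^Tz(x^+;\theta)\big]+\tfrac12\big\|\mathsf E\big[z(x;\theta)z(x;\theta)^T\big]\big\|_F^2 .
$$

Their analysis assumes that, for all $x$ and $\theta$,

$$
\|z\|\le A_0,\qquad \|\nabla z\|_F\le A_1,\qquad \sum_{l,l'}\|\partial_l\partial_{l'}z\|^2\le A_2^2. \tag{1}
$$

For a matrix, $\|\cdot\|_p$ is the Schatten $p$-norm, that is, the $\ell_p$ norm of its singular values. For $d\times d$ matrices and $p\ge2$,

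$$
\|A\|_F\le d^{1/2-1/p}\|A\|_p. \tag{2}
$$

Write $P_su(w)=\mathsf E\,u(w+\sqrt s\,\zeta)$ with $\zeta\sim\mathcal N(0,I_d)$. Then $P_sP_{s'}=P_{s+s'}$, and $P_s$ preserves bounds on the range of $u$ and on any norm of its Hessian. The Gaussian Poincaré inequality states that $\mathsf{Var}\,h(\zeta)\le\mathsf E\|\nabla h(\zeta)\|^2$. Applied to each partial derivative of $u$, it gives

$$
\mathsf E\big\|\nabla u(w+\sqrt s\,\zeta)-\nabla P_su(w)\big\|^2\le s\,\sup\|\nabla^2u\|_F^2. \tag{3}
$$

## 4. Problem Formulation

There are $J$ clients with $n$ records each, and $N=Jn$. No relation between their datasets is assumed. A *sample* $\omega$ of client $j$ is a uniformly chosen record together with fresh augmentation randomness, and $\mathsf E_j$ averages over it. We consider

$$
\mathcal L(\theta)=\frac1J\sum_j\mathsf E_jf(\theta;\omega)+\frac12\|R(\theta)\|^2,\qquad R(\theta)=\frac1J\sum_j\mathsf E_j\,r(\theta;\omega), \tag{4}
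$$

where $f$ is real valued and $r$ takes values in a Euclidean space. The SC objective has $f=-z(x)^Tz(x^+)$ and $r=z(x)z(x)^T$. ERM is the case $r=0$. The goal is a model $\hat\theta$ with $\mathsf E\|\nabla\mathcal L(\hat\theta)\|\le\alpha$.

In a *protocol*, each message is an arbitrary function of its sender's data and private coins, the public coins and the earlier messages. The choice of the next sender and the final output depend only on the public coins and the messages. These public objects form the *transcript* $\Pi$, which is what we require to be private. A trusted server corresponds to $J=1$ and $n=N$, with the model as the only message.

## 5. BitSC: A Dimension-free FedSSL Method

All Gaussian vectors below are independent, standard and drawn from the public coins. Put $\mathrm{clip}_\Gamma(v)=v\min\{1,\Gamma/\|v\|\}$. The clipping levels $G_1$ and $G$ are specified in Sec. 6.2. The parameters are $T$, $M$, $S$ and $\lambda\in(0,\frac12]$, and we set

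$$
\kappa=\lambda\sqrt{2/\pi},\qquad \eta=\sqrt{S/(TM)},\qquad s_t=S(1-t/T).
$$

**Algorithm 1** `BitSC`

1. Start from any $w_0$. For $t=0,\dots,T-1$, perform steps 2–5.
2. All parties form $\theta_t=w_t+\sqrt{s_t}\,\zeta_t$.
3. For each slot $m=1,\dots,M$, a client draws a sample and sends $c_m=\texttt{DP-Bit}(r(\theta_t;\omega),\Xi_m,G_1)$. All parties form $\tilde R=\frac{G_1}{\kappa M}\sum_mc_m\Xi_m$.
4. For each slot $m=1,\dots,M$, a client draws a new sample and sends $b_m=\texttt{DP-Bit}\big(\nabla f(\theta_t;\omega)+\nabla r(\theta_t;\omega)^T\tilde R,\ \xi_m,\ G\big)$.
5. All parties set $w_{t+1}=w_t-\eta\sum_mb_m\xi_m$.
6. Return $\hat\theta=\theta_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

**Algorithm 2** `DP-Bit`$(v,\xi,\Gamma)$

1. Return a random $b\in\{\pm1\}$ with mean $\lambda\min\{1,\|v\|/\Gamma\}\,\mathrm{sign}\langle v,\xi\rangle$.

Slots can be assigned in two ways. In the *cyclic schedule*, $J$ divides $M$ and each client fills $M/J$ slots in each of steps 3 and 4. In the *random schedule*, each slot goes to an independent uniform client, which permits partial participation.

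By rotation invariance, for fixed $v$ and Gaussian $\xi$, Algorithm 2 satisfies

$$
\mathsf E[b\xi]=\frac\kappa\Gamma\,\mathrm{clip}_\Gamma(v),\qquad \mathsf E\big[(b\xi)(b\xi)^T\big]=I. \tag{5}
$$

### 5.1 Correlation Matrices Sharing

Suppose that $\|r\|\le G_1$. The slots are independent given $\theta_t$, so under either schedule (5) gives

$$
\mathsf E[\tilde R\,|\,\theta_t]=R(\theta_t),\qquad \mathsf{Cov}(\tilde R\,|\,\theta_t)\preceq\frac{G_1^2}{\kappa^2M}I. \tag{6}
$$

### 5.2 Local Training

For the SC objective, step 4 differentiates $-z(x)^Tz(x^+)+z(x)^T\tilde Rz(x)$ with $\tilde R$ held fixed. It needs one record and two views. All contrast with negative samples comes from $\tilde R$, which is built from separate draws. This avoids the bias caused by squaring a minibatch correlation matrix.

### 5.3 Comparison with existing FedSSL frameworks

**No weights are transmitted.** The server relays the bits, and each party reconstructs the model from them and the public coins. Each bit still requires a gradient or encoder evaluation, so the arithmetic cost grows with $d$.

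**The guarantee includes the encoder.** The model is a function of the transcript and inherits its privacy.

## 6. Theoretical Analysis

Let $G$ bound the sample gradients, $\Delta$ the range of $\mathcal L$, and $\beta_p$ the Schatten $p$-norm of its Hessian, with $p\ge2$. Define

$$
k=\frac{\Delta^2\beta_p^2\,d^{\,1-2/p}}{\alpha^4},\qquad K=\frac{G^2}{\alpha^2}\,k. \tag{7}
$$

For $p=2$, neither depends on $d$. The quantity $k$ acts as an effective dimension. In the regimes stated below, and up to constants, we show:

- Accuracy $\alpha$ is achievable under $\rho$-zCDP exactly when $\rho Jn^2\ge K$.
- It takes $K$ bits of communication.
- Without sampling noise, it takes $k$ function comparisons.

### 6.1 Privacy Leakage

**Definition 6.1.** A mechanism is $\rho$-zCDP if, whenever one record is replaced, the Rényi divergence of order $a$ between the two output laws is at most $a\rho$ for every $a>1$.

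**Lemma 6.2** (Bun and Steinke, 2016). An $\epsilon$-DP mechanism is $\epsilon^2/2$-zCDP. The zCDP parameters add under adaptive composition. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta>0$.

**Proposition 6.3.** With the cyclic schedule, the transcript of BitSC is $\rho$-zCDP for $\rho=16\lambda^2TM/(Jn^2)$.

*Proof.* Fix the public coins and the earlier bits. The next bit is $+1$ with probability $(1+\lambda\bar q)/2$, where $\bar q$ averages $n$ numbers in $[-1,1]$, one for each record of the sender. Replacing a record changes this probability by at most $\lambda/n$. Both outcomes have probability at least $1/4$. Hence the bit is $4\lambda/n$-DP, and therefore $8\lambda^2/n^2$-zCDP. A record affects the conditional law of only the $2TM/J$ bits sent by its owner. Composition completes the proof. ∎

### 6.2 Convergence of BitSC

**Assumption 6.4.** For all $\theta$ and $\omega$, $\|\nabla f\|\le G_0$, $\|r\|\le G_1$ and $\|\nabla r\|_F\le G_2$. Put $G=G_0+G_1G_2$.

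**Assumption 6.5.** The objective is $C^2$, $\sup\mathcal L-\inf\mathcal L\le\Delta$, and $\|\nabla^2\mathcal L\|_F\le\beta_2$. Let $\beta_\infty\le\beta_2$ bound the operator norm of $\nabla^2\mathcal L$.

The curvature bound is imposed only on the global objective. Appendix A shows that (1) implies both assumptions, with constants depending only on $A_0,A_1,A_2$.

Every point satisfies $\|\nabla\mathcal L\|^2\le2\beta_\infty\Delta$, so we restrict attention to $\alpha^2\le\beta_\infty\Delta$.

**Theorem 6.6.** Let Assumptions 6.4 and 6.5 hold, and let $0<\alpha^2\le\beta_\infty\Delta$. Set

$$
K=\Big(\frac{G\Delta\beta_2}{\alpha^3}\Big)^2,\qquad S=\frac{\alpha^2}{\beta_2^2},\qquad T=\Big\lceil\frac{\beta_\infty\Delta}{\alpha^2}\Big\rceil .
$$

Take the smallest $M\ge2\pi K/T$ allowed by the schedule, and $\lambda=\sqrt{\pi K/(2TM)}$. Then

$$
\mathsf E\|\nabla\mathcal L(\hat\theta)\|^2\le12\alpha^2 .
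$$

With the random schedule, the clients send at most $4\pi K+2T$ bits in total. With the cyclic schedule, they send at most $4\pi K+2JT$ bits, and the transcript is $8\pi K/(Jn^2)$-zCDP.

By (2), the theorem also applies under a Schatten $p$-norm bound, with $K$ as in (7).

#### 6.2.1 Performance of BitSC

Solving for $\alpha$ shows that $\rho$-zCDP is compatible with

$$
\mathsf E\|\nabla\mathcal L(\hat\theta)\|=\mathcal O\bigg(\Big(\frac{G\Delta\beta_2}{n\sqrt{J\rho}}\Big)^{1/3}\bigg).
$$

A trusted server replaces $n\sqrt J$ by $N$. Unlike the bound for FedSC, this tends to zero with the batch size and the number of views held fixed.

The difference between trace and Frobenius bounds appears in ordinary networks. Consider

$$
z_h=H^{-1/2}\tanh(y_h),\qquad y_h=m^{-1/2}\sum_{i=1}^ma_{hi}\,\varphi(\langle\theta_i,x\rangle),
$$

with fixed signs $a_{hi}$, inputs $\|x\|\le1$ and $|\varphi'|,|\varphi''|\le1$. The Hessian of $y_h$ is block diagonal, with $m$ rank-one blocks of norm at most $m^{-1/2}$. Its trace can reach $\sqrt m$, while its Frobenius norm is at most one. Thus (1) holds with $(A_0,A_1,A_2)=(1,1,2)$. The guarantee is then the same for every width, input dimension and initialization.

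#### 6.2.2 Sketch of Proof

We track $P_{s_t}\mathcal L(w_t)$, the expected loss after adding the variance that remains to be spent. Adding Gaussian noise to $w_t$ and reducing $s_t$ by its variance leaves this quantity unchanged in expectation.

The step $\eta b\xi$ is not Gaussian. However, the sign $b$ has no effect on the even part of any function of $\xi$, and the trace term belongs to that part. The odd part is linear up to an error $\eta^2\beta_2$. So each round acts as a gradient step on $P_{s_t}\mathcal L$, and the errors of all rounds total $\mathcal O(S\beta_2)$.

By (3), the gradient at $\theta_t$ is within $\beta_2\sqrt S$ of the smoothed gradient. The signal accumulated over all rounds corresponds to a total step size $\sqrt{SK}/G$. Balancing $G\Delta/\sqrt{SK}$ against $\beta_2^2S$ gives the theorem. The full proof is in Appendix B.

### 6.3 Optimality and the Frobenius Threshold

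Here $c,C>0$ depend only on $p$.

**Theorem 6.7.** Let $2\le p<\infty$, $\beta_p\ge G^2/\Delta$, $\alpha\le cG$ and $d\ge k$. There is a $G$-Lipschitz loss $f$, with values in an interval of length $\Delta$, that has the following property. Suppose that a protocol for ERM with this loss achieves $\mathsf E\|\nabla\mathcal L(\hat\theta)\|\le\alpha$ on every dataset with $\sup_\theta\|\nabla^2\mathcal L\|_p\le\beta_p$.

(a) If it is $\rho$-zCDP with $\rho\le1$, and $N\ge CG^2/\alpha^2$, then $\rho Jn^2\ge cK$.

(b) If it sends at most $B$ bits, and $J\ge CG^4/\alpha^4$, then $B\ge cK$.

(c) There is also such a loss with $\|\nabla^2f\|_p\le\beta_p$ for every individual record, for which (a) holds with $k$ in place of $K$.

Parts (a) and (c) hold for $(\epsilon,\delta)$-DP as well, with $\rho=\epsilon^2\le1$ and $\delta\le\epsilon^2/d$.

Appendix C proves this and realizes the hard instances as SC objectives with $H=2$.

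**Corollary 6.8.** Let $G=\Delta=\beta_p=1$, $2\le p<\infty$ and $\rho\le1$. Put

$$
\alpha_*=\Big(\frac{d^{\,1-2/p}}{\rho Jn^2}\Big)^{1/6}.
$$

If $Cd^{-1/(2p)}\le\alpha_*\le c$, the minimax value of $\mathsf E\|\nabla\mathcal L(\hat\theta)\|$ over all $\rho$-zCDP protocols is $\Theta(\alpha_*)$.

*Proof.* Theorem 6.6 gives the upper bound. For the lower bound, apply Theorem 6.7(a) with $\alpha$ a small constant times $\alpha_*$. The condition $d\ge k$ reads $\alpha\ge d^{-1/(2p)}$. The condition on $N$ follows from $N\ge\sqrt{\rho Jn^2}\ge\alpha_*^{-3}$. ∎

For $p\le2$, a Schatten $p$-norm bound implies a Frobenius bound, so Theorem 6.6 is dimension-free. For every $p>2$, the required amount of data grows polynomially with $d$. By part (c), this remains true when the bound is imposed on each record.

**Theorem 6.9.** Let $2\le p<\infty$. Let $\mathcal L$ be $C^2$, with range at most $\Delta$ and $\|\nabla^2\mathcal L\|_p\le\beta_p$. A randomized algorithm finds $\hat\theta$ with $\mathsf E\|\nabla\mathcal L(\hat\theta)\|\le9\alpha$ using $\lceil k\rceil$ queries of the form "is $\mathcal L(\theta)\ge\mathcal L(\theta')$?"

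Conversely, if $\alpha^2\le c\beta_p\Delta$ and $d\ge k$, achieving accuracy $\alpha$ requires $ck$ yes/no questions about $\mathcal L$, of any kind.

## 7. Conclusion

Frobenius-bounded curvature removes the number of parameters from the privacy and communication costs of finding a stationary point. The resulting rates are optimal, and dimension dependence returns under every weaker Schatten norm.

Our guarantees concern stationarity rather than downstream accuracy, and we report no experiments. Two questions remain open. When the curvature bound holds for each record, as in (1), we establish the threshold but only place the required $\rho Jn^2$ between orders $\alpha^{-4}$ and $\alpha^{-6}$. We also do not determine the optimal rates for $p<2$ or $p=\infty$.

## References

- E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.
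- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
- L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
- R. Bassily, A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.
- R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- H. Iwakiri, Y. Wang, S. Ito, A. Takeda. Single loop Gaussian homotopy method for non-convex optimization. NeurIPS, 2022.
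- S. Jing, A. Yu, S. Zhang, S. Zhang. FedSC: provable federated self-supervised learning with spectral contrastive objective over non-i.i.d. data. ICML, 2024.
- X. Li et al. When does differentially private learning not suffer in high dimensions? NeurIPS, 2022.
- Z. Li et al. Achieving dimension-free communication in federated learning via zeroth-order optimization. ICLR, 2025.
- Y.-A. Ma, T. Marinov, T. Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. Preprint, 2022.
- S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.
- A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS, 2012.
- S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.
- P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. COLT, 2023.
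- L. Zhang, B. Li, K. Thekumparampil, S. Oh, N. He. DPZero: private fine-tuning of language models without backpropagation. ICML, 2024.

## A. Constants for the SC Objective

For two inputs $x,x'$, put $h=z(x)^Tz(x')$. The product rule, Cauchy–Schwarz and (1) give

$$
|h|\le A_0^2,\qquad\|\nabla h\|\le2A_0A_1,\qquad\|\nabla^2h\|_F\le2A_1^2+2A_0A_2 .
$$

Also $\|zz^T\|_F\le A_0^2$ and $\sum_l\|\partial_l(zz^T)\|_F^2\le4A_0^2A_1^2$.

The SC objective is an average of $-h$ over positive pairs plus an average of $h^2/2$ over independent pairs. Since $\nabla^2(h^2/2)=\nabla h\nabla h^T+h\nabla^2h$, Assumptions 6.4 and 6.5 hold with $G_1=A_0^2$ and

$$
G=2A_0A_1(1+A_0^2),\qquad\Delta=2A_0^2+\tfrac12A_0^4,
$$

$$
\beta_2=2(1+A_0^2)(A_1^2+A_0A_2)+4A_0^2A_1^2 .
$$

## B. Proof of the Upper Bounds

Write $\beta=\beta_2$.

### B.1 Lemmas

In this subsection, $u$ is bounded and $C^2$, with $\|\nabla^2u\|_F\le\beta$.

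**Lemma B.1.** Let $\xi\sim\mathcal N(0,I_d)$. Let $b\in\{\pm1\}$ have any joint law with $\xi$, and put $a=\mathsf E[b\xi]$. Then

$$
\mathsf E\,u(w-\eta b\xi)\le P_{\eta^2}u(w)-\eta\langle\nabla P_{\eta^2}u(w),a\rangle+\eta^2\beta\le P_{\eta^2}u(w-\eta a)+\tfrac32\eta^2\beta .
$$

*Proof.* Define $e$ by

$$
u(w-\eta\xi)=P_{\eta^2}u(w)-\eta\langle\nabla P_{\eta^2}u(w),\xi\rangle+e(\xi).
$$

Both $e$ and $\nabla e$ have Gaussian mean zero. Two applications of the Poincaré inequality give

$$
\mathsf Ee^2\le\mathsf E\|\nabla e\|^2\le\mathsf E\|\nabla^2e\|_F^2\le\eta^4\beta^2. \tag{8}
$$

Let $e_+$ and $e_-$ be the even and odd parts of $e$. Then $e(b\xi)=e_+(\xi)+b\,e_-(\xi)$. We have $\mathsf Ee_+=0$ and $\mathsf Ee_-^2\le\mathsf Ee^2$. Hence $\mathsf Ee(b\xi)\le\eta^2\beta$, which proves the first inequality.

The second follows from Taylor's theorem, because $\|a\|\le1$ and the gradient of $P_{\eta^2}u$ is $\beta$-Lipschitz. ∎

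**Lemma B.2.** For independent pairs $(b_m,\xi_m)$ as in Lemma B.1, with $a_m=\mathsf E[b_m\xi_m]$,

$$
\mathsf E\,u\Big(w-\eta\sum_{m=1}^Mb_m\xi_m\Big)\le P_{M\eta^2}u\Big(w-\eta\sum_{m=1}^Ma_m\Big)+\tfrac32M\eta^2\beta .
$$

*Proof.* Condition on the first $M-1$ pairs and apply Lemma B.1 to the last. The function $P_{\eta^2}u(\cdot-\eta a_M)$ satisfies the same hypotheses as $u$, so induction applies. ∎

### B.2 Proof of Theorem 6.6

The choice of $M$ gives $\lambda\le1/2$ and $\kappa^2TM=K$. The clients send $2TM$ bits, which gives the communication bounds. Proposition 6.3 gives the privacy bound. It remains to prove accuracy.

Put $\mathcal L_t=P_{s_t}\mathcal L$ and

$$
\gamma=\frac{\eta\kappa M}{G}=\frac{\sqrt{SK}}{GT}=\frac{\Delta}{\alpha^2T}\le\frac1{\beta_\infty}.
$$

**One round.** Condition on everything before step 4 of round $t$. The pairs $(b_m,\xi_m)$ are then independent. By (5), under either schedule, $\eta\sum_ma_m=\gamma g_t$, where

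$$
g_t=\frac1J\sum_j\mathsf E_j\,\mathrm{clip}_G\big(\nabla f(\theta_t;\omega)+\nabla r(\theta_t;\omega)^T\tilde R\big).
$$

Since $s_{t+1}+M\eta^2=s_t$, Lemma B.2 with $u=\mathcal L_{t+1}$ and the bound $\gamma\le1/\beta_\infty$ yield

$$
\begin{aligned}
\mathsf E\,\mathcal L_{t+1}(w_{t+1})&\le\mathcal L_t(w_t-\gamma g_t)+\frac{3\beta S}{2T}\\
&\le\mathcal L_t(w_t)-\frac\gamma2\|\nabla\mathcal L_t(w_t)\|^2+\frac\gamma2\|g_t-\nabla\mathcal L_t(w_t)\|^2+\frac{3\beta S}{2T}.
\end{aligned}\tag{9}
$$

**Bounding the gradient error.** The vector $\nabla f+\nabla r^TR(\theta_t)$ has norm at most $G$, and its average over clients and samples is $\nabla\mathcal L(\theta_t)$. Clipping fixes this vector and is nonexpansive. By Jensen's inequality and (6),

$$
\mathsf E\|g_t-\nabla\mathcal L(\theta_t)\|^2\le\frac1J\sum_j\mathsf E\,\mathsf E_j\big\|\nabla r^T(\tilde R-R(\theta_t))\big\|^2\le\frac{G_1^2G_2^2}{\kappa^2M}\le\frac{G^2T}{K}.
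$$

Given $w_t$, the mean of $\nabla\mathcal L(\theta_t)$ is $\nabla\mathcal L_t(w_t)$, and its variance is at most $\beta^2S$ by (3). Therefore

$$
\mathsf E\|g_t-\nabla\mathcal L_t(w_t)\|^2\le2\beta^2S+\frac{2G^2T}K,
$$

$$
\mathsf E\|\nabla\mathcal L(\theta_t)\|^2\le\mathsf E\|\nabla\mathcal L_t(w_t)\|^2+\beta^2S .
$$

**Combining the results.** Sum (9) over $t$ and use $\mathcal L_0(w_0)-\mathcal L_T(w_T)\le\Delta$. This gives

$$
\mathsf E\|\nabla\mathcal L(\hat\theta)\|^2\le\frac{2\Delta+3\beta S}{\gamma T}+3\beta^2S+\frac{2G^2T}{K}.
$$

Since $\beta S\le\Delta$ and $\gamma T=\Delta/\alpha^2$, the first term is at most $5\alpha^2$. The second equals $3\alpha^2$. Since $T\le2\beta\Delta/\alpha^2$, the third is at most $4\alpha^4/(\beta\Delta)\le4\alpha^2$. ∎

### B.3 Proof of the upper bound in Theorem 6.9

Take $\beta=d^{1/2-1/p}\beta_p$. If $\alpha^2>\beta\Delta$, any point suffices. Otherwise set $T=\lceil k\rceil$, $S=\alpha^2/\beta^2$, $\eta=\sqrt{S/T}$ and $s_t=S-t\eta^2$. As before, $\mathcal L_t=P_{s_t}\mathcal L$.

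At step $t$, draw $y=w_t+\sqrt{s_{t+1}}\,\zeta$ and a Gaussian $\xi$. One comparison reveals the sign $b$ of

$$
D=\frac{\mathcal L(y+\eta\xi)-\mathcal L(y-\eta\xi)}{2\eta},
$$

with $b=1$ if $D=0$. Set $w_{t+1}=w_t-\eta b\xi$ and $\theta_t=y+\eta\xi$. Output a uniformly random $\theta_t$.

Let $X=\langle\nabla\mathcal L_t(w_t),\xi\rangle$. By (8), $D$ is within $\eta\beta$ of $\langle\nabla P_{\eta^2}\mathcal L(y),\xi\rangle$ in $L^2$. By (3), the latter is within $\beta\sqrt{s_{t+1}}$ of $X$ in $L^2$. Hence $\mathsf E|D-X|\le2\alpha$. Since $bX\ge|X|-2|D-X|$,

$$
\mathsf E[bX\,|\,w_t]\ge\sqrt{2/\pi}\,\|\nabla\mathcal L_t(w_t)\|-4\alpha .
$$

Apply the first inequality of Lemma B.1 to $\mathcal L_{t+1}$ and sum over $t$. Using $\eta T\ge\Delta/\alpha$, we obtain

$$
\sqrt{\frac2\pi}\,\frac1T\sum_t\mathsf E\|\nabla\mathcal L_t(w_t)\|\le\frac{\Delta+\beta S}{\eta T}+4\alpha\le6\alpha .
$$

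Given $w_t$, the point $\theta_t$ has law $\mathcal N(w_t,s_tI)$. By (3), $\mathsf E\|\nabla\mathcal L(\hat\theta)\|\le(6\sqrt{\pi/2}+1)\alpha\le9\alpha$. ∎

## C. Proof of the Lower Bounds

### C.1 The hard instance

Rescaling $\theta$ and the loss leaves $k$, $K$, $\alpha/G$ and $\beta_p\Delta/G^2$ unchanged. We may therefore take $\Delta=2$ and $G=100$, so that $\beta_p\ge5000$. Put

$$
\tau=80\alpha,\qquad \ell=8\tau\,d^{1/p-1/2}/\beta_p .
$$

By the choice of $c$, the number $\tau\le1/2$ is as small as needed. Note that $\ell\le1/625$.

For $x\in\mathbb R^{2d}$, define

$$
a(\theta;x)=\frac\ell{\sqrt d}\sum_{h=1}^d\Big(x_{h1}\cos\frac{\theta_h}\ell+x_{h2}\sin\frac{\theta_h}\ell\Big),\qquad f(\theta;x)=\sin a(\theta;x).
$$

We use three properties of $a$:

1. It is a linear functional of $x$ with Euclidean norm $\ell$.
2. Its gradient is $U_\theta x$, where $(U_\theta x)_h=d^{-1/2}\big(x_{h2}\cos(\theta_h/\ell)-x_{h1}\sin(\theta_h/\ell)\big)$. The operator norm of $U_\theta$ is $d^{-1/2}$.
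3. Its Hessian is diagonal, and $\|\nabla^2a\|_p\le2\|x\|_p/(\ell\sqrt d)$.

Records lie in $\{\pm1\}^{2d}$, so $|f|\le1$ and $\|\nabla f\|\le\|U_\theta x\|\le\sqrt2$.

Draw $\mu$ uniformly from $[-\tau,\tau]^{2d}$. Given $\mu$, draw independent records $x_1,\dots,x_{N'}$ with independent coordinates and mean $\mu$. For privacy, take $N'=N$ and give each client $n'=n$ of them. For communication, take $N'=J$ and $n'=1$, and give each client $n$ copies of its one record. In both cases $N'\ge C/\tau^2$ and $\mathcal L=\frac1{N'}\sum_if(\cdot;x_i)$.

Write $X_i=x_i-\mu$ and $\iota_i=I(\Pi;x_i\,|\,\mu)$. Hoeffding's lemma gives

$$
\mathsf E\big[e^{\langle v,X_i\rangle}\,\big|\,\mu\big]\le e^{\|v\|^2/2}\quad\text{for all }v. \tag{10}
$$

We also use the variational inequality

$$
\mathsf E_Pg\le\mathrm{KL}(P\|Q)+\log\mathsf E_Qe^g. \tag{11}
$$

### C.2 Lemmas

**Lemma C.1.** With probability at least $0.9$,

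$$
Z:=\sup_{\nu\in[-1,1]^{N'}}\Big\|\frac1{N'}\sum_i\nu_iX_i\Big\|_p\le\frac{\tau d^{1/p}}{12}. \tag{12}
$$

On this event, $\sup_\theta\|\nabla^2\mathcal L\|_p\le\beta_p$.

*Proof.* Let $q\le2$ be the exponent conjugate to $p$. By duality,

$$
Z=\sup_{\|y\|_q\le1}\frac1{N'}\sum_i|\langle y,X_i\rangle|.
$$

Each summand has mean at most $\|y\|_2\le1$. Let $\varepsilon_i$ be independent uniform signs. Symmetrization, the contraction principle and Khintchine's inequality give

$$
\mathsf EZ\le1+4\,\mathsf E\Big\|\frac1{N'}\sum_i\varepsilon_iX_i\Big\|_p\le1+8\sqrt{p/N'}\,(2d)^{1/p}.
$$

The condition $d\ge k$ says that $d^{1/p}\ge\Delta\beta_p/\alpha^2$, so $\tau d^{1/p}$ is as large as needed. Together with $N'\ge C/\tau^2$, Markov's inequality proves (12).

With $a_i=a(\theta;x_i)$,

$$
\nabla^2\mathcal L=\frac1{N'}\sum_i\cos(a_i)\nabla^2a_i-\frac1{N'}\sum_i\sin(a_i)\nabla a_i\nabla a_i^T .
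$$

The second average has Schatten norm at most $2$. By linearity in $x$ and property 3, the first has norm at most

$$
\frac{2(\|\mu\|_p+Z)}{\ell\sqrt d}\le\frac{4\tau d^{1/p-1/2}}{\ell}=\frac{\beta_p}2.
$$

Their sum is at most $\beta_p$. ∎

**Lemma C.2.** Under $\rho$-zCDP, $\iota_i\le\rho$. Under $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le\epsilon^2/d$, $\iota_i\le21\epsilon^2$. With $B$ bits of communication, $\sum_i\iota_i\le B$.

*Proof.* The records are independent given $\mu$. Hence $\sum_i\iota_i\le I(\Pi;x_1,\dots,x_{N'}\,|\,\mu)\le B$. Independence also gives $\iota_i\le I(\Pi;x_i\,|\,\mu,x_{-i})$.

Fix $\mu$ and $x_{-i}$. Let $P$ be the law of $\Pi$ for one value of $x_i$, and let $Q$ be its average over $x_i$. It suffices to bound $\mathrm{KL}(P\|Q)$. Under zCDP this is at most $\rho$, by convexity.

Under approximate DP, put $y=dP/dQ$. Every value of $x_i$ has probability at least $4^{-2d}$, so $y\le4^{2d}$. Privacy gives $\mathsf E_Q(y-e^\epsilon)_+\le\delta$ and $\mathsf E_Q(1-e^\epsilon y)_+\le\delta$. The divergence is $\mathsf E_Q\phi(y)$, where $\phi(y)=y\log y-y+1\le(y-1)\log y$. There are three ranges:

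- If $|\log y|\le2\epsilon$, then $\phi(y)\le13\epsilon^2$.
- If $y>e^{2\epsilon}$, then $y-1\le2(y-e^\epsilon)$, so $\phi(y)\le6d\,(y-e^\epsilon)$.
- If $y<e^{-2\epsilon}$, then $\phi(y)\le1-y\le2(1-e^\epsilon y)$.

The total is at most $13\epsilon^2+8d\delta\le21\epsilon^2$. ∎

**Lemma C.3.** Every protocol satisfies $I(\Pi;\mu)\le2\tau^2n'\sum_i\iota_i$.

*Proof.* Let $\Phi$ be the standard normal distribution function. The prior is the image of a standard Gaussian under the coordinatewise map $\tau(2\Phi-1)$, which is $\tau$-Lipschitz. The Gaussian logarithmic Sobolev inequality therefore gives, for positive smooth $g$,

$$
\mathsf E[g\log g]-\mathsf E g\,\log\mathsf Eg\le\frac{\tau^2}2\,\mathsf E\frac{\|\nabla g\|^2}{g},
$$

with expectations over the prior. Let $p_\mu$ be the density of $\Pi$ given $\mu$. Apply the inequality to $\mu\mapsto p_\mu(\pi)$ and integrate over $\pi$ to get

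$$
I(\Pi;\mu)\le\frac{\tau^2}2\,\mathsf E\|\nabla_\mu\log p_\mu(\Pi)\|^2 .
$$

Put $m_i=\mathsf E[X_i\,|\,\Pi,\mu]$. Coordinate $l$ of the score equals $\sum_im_{il}/(1-\mu_l^2)$. Since $|\mu_l|\le1/2$, it follows that $I(\Pi;\mu)\le\tau^2\,\mathsf E\|\sum_im_i\|^2$.

Apply (11) to the posterior and prior of $x_i$, with $g=\langle m_i,X_i\rangle$. By (10), $\|m_i\|^2$ is at most twice their divergence. Hence $\mathsf E\|m_i\|^2\le2\iota_i$.

The likelihood of a transcript is a product of one factor per client. The clients' datasets are therefore independent given $(\Pi,\mu)$. For records $i,i'$ at different clients,

$$
\mathsf E\langle m_i,m_{i'}\rangle=\mathsf E\langle X_i,X_{i'}\rangle=0 .
$$

Cauchy–Schwarz within each client now gives $\mathsf E\|\sum_im_i\|^2\le2n'\sum_i\iota_i$. ∎

**Lemma C.4.** Define

$$
\mathcal B(\theta)=\big\{\mu:\ \|U_\theta\mu\|\le\tau/2\ \text{ or }\ |a(\theta;\mu)|\ge1/4\big\},\qquad k'=\min\{d,(\ell\tau)^{-2}\}.
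$$

If $\Pr[\mu\in\mathcal B(\hat\theta)]\ge1/2$, then $I(\Pi;\mu)\ge k'/576-2$.

*Proof.* Fix $\theta$. The quantity $\|U_\theta\mu\|^2$ averages $d$ independent variables in $[0,2\tau^2]$, each with mean $\tau^2/3$. Hoeffding's inequality gives

$$
\Pr\big[\|U_\theta\mu\|\le\tau/2\big]\le e^{-d/288},\qquad\Pr\big[|a(\theta;\mu)|\ge1/4\big]\le2e^{-1/(32\ell^2\tau^2)} .
$$

So the event $\mu\in\mathcal B(\hat\theta)$ has probability at most $3e^{-k'/288}$ under the product of the marginal laws of $\mu$ and $\Pi$. It has probability at least $1/2$ under their joint law. Data processing gives $I(\Pi;\mu)\ge\frac12(k'/288-\log3)-\log2$. ∎

### C.3 Proof of Theorem 6.7

In part (b) we may assume $B\le K$. The definitions give $(\ell\tau)^{-2}=\Theta(k)$ and $K=\Theta(k/\tau^2)$. Since $d\ge k$, we have $k'=\Theta(k)$.

**The individual phases stay close to their mean.** Let $Y=\frac1{N'}\sum_i|a(\hat\theta;X_i)|$, and let $\bar\iota$ be the average of the $\iota_i$. For fixed $\theta$ and $t>0$, (10) gives

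$$
\mathsf E\big[e^{t|a(\theta;X_i)|}\,\big|\,\mu\big]\le2e^{t^2\ell^2/2}.
$$

Apply (11), average over $i$ and optimize $t$. The result is

$$
\mathsf EY\le\ell\sqrt{2(\bar\iota+\log2)} .
$$

Under either privacy condition, $\bar\iota\le21$ and $\ell\le1/625$, so $\mathsf EY\le1/40$. In part (b), $\ell^2\bar\iota\le\ell^2K/J=\mathcal O(1/(\tau^4J))$, so the assumption on $J$ gives the same bound. Hence $\Pr[Y\ge1/4]\le0.1$.

**Stationarity forces $\mu\in\mathcal B(\hat\theta)$.** Suppose that (12) holds, $Y<1/4$ and $\mu\notin\mathcal B(\hat\theta)$. Put $\nu_i=\cos a(\hat\theta;x_i)$, with average $\bar\nu$. Since $\cos t\ge1-|t|$,

$$
\bar\nu\ge1-|a(\hat\theta;\mu)|-Y\ge1/2 .
$$

The gradient is

$$
\nabla\mathcal L(\hat\theta)=\bar\nu\,U_{\hat\theta}\mu+U_{\hat\theta}\frac1{N'}\sum_i\nu_iX_i .
$$

Therefore

$$
\|\nabla\mathcal L(\hat\theta)\|\ge\frac\tau4-d^{-1/2}(2d)^{1/2-1/p}Z\ge\frac\tau4-\frac{\sqrt2\,\tau}{12}>10\alpha .
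$$

The accuracy guarantee applies to every dataset satisfying (12). By Markov's inequality, the probability that (12) holds and the gradient exceeds $10\alpha$ is at most $0.1$. It follows that $\Pr[\mu\in\mathcal B(\hat\theta)]\ge0.7$.

**Combining the results.** The number $k\ge(G/\alpha)^4$ is as large as needed. Lemmas C.3 and C.4 give

$$
ck\le I(\Pi;\mu)\le2\tau^2n'\sum_i\iota_i .
$$

By Lemma C.2, the right side is at most $42\tau^2\rho Jn^2$ under either privacy condition, and at most $2\tau^2B$ in part (b). This proves (a) and (b).

For (c), use $\ell=8d^{1/p-1/2}/\beta_p$ instead. We still have $\ell\le1/625$. Every record now satisfies

$$
\|\nabla^2f\|_p\le2+\frac{2(2d)^{1/p}}{\ell\sqrt d}\le\beta_p .
$$

The argument for (a) is unchanged, except that now $k'=\Theta(\tau^2k)$, which is still as large as needed. It gives $\rho Jn^2\ge ck$. ∎

### C.4 Proof of the lower bound in Theorem 6.9

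Take $G=\sqrt{\beta_p\Delta}$, normalize as in Sec. C.1, and let $\mathcal L=\sin a(\cdot;\mu)$. The Hessian calculation in Lemma C.1, with $Z=0$, shows that this objective is admissible for every $\mu$.

If $\mu\notin\mathcal B(\hat\theta)$, then $\|\nabla\mathcal L(\hat\theta)\|\ge\frac\tau2\cos\frac14>10\alpha$. An accurate algorithm therefore has $\Pr[\mu\in\mathcal B(\hat\theta)]\ge0.9$. Let $\Pi$ consist of its coins and the answers it receives. Lemma C.4 gives $I(\Pi;\mu)\ge ck$, and each answer contributes at most one bit. ∎

### C.5 Realization as an SC objective

Given $A_1$ and $\beta_p\ge A_1^2$, take the loss $f\in[-1,1]$ of Theorem 6.7 with $G=A_1$ and $\Delta=2$. Write $F$ for its average over the dataset. Augment a record $x$ to $(x,\varsigma)$, where $\varsigma$ is a uniform sign, and set

$$
z\big((x,\varsigma);\theta\big)=\Big(\sqrt{\tfrac12-\tfrac14f(\theta;x)},\ \ \varsigma\sqrt{\tfrac12+\tfrac14f(\theta;x)}\Big).
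$$

Then $\|z\|=1$ and $\|\nabla z\|_F\le A_1$. The positive-pair inner product has mean $\frac12-\frac F4$, and the correlation matrix is $\mathrm{diag}(\frac12-\frac F4,\frac12+\frac F4)$. Hence

$$
\mathcal L^{SC}=\frac{(2+F)^2}{16}-\frac12,\qquad\nabla\mathcal L^{SC}=\frac{2+F}8\nabla F .
$$

Whenever $\|\nabla^2F\|_p\le\beta_p$, we have $\|\nabla^2\mathcal L^{SC}\|_p\le\frac38\beta_p+\frac18A_1^2\le\beta_p$. Also $\|\nabla F\|\le8\|\nabla\mathcal L^{SC}\|$. Applying Theorem 6.7 at accuracy $8\alpha$ therefore gives all its conclusions for SC objectives, with different constants.

In part (c), each coordinate of $z$ has Hessian of Schatten $p$-norm at most $\frac14\beta_p+\frac18A_1^2$. For $p=2$, the encoder thus satisfies (1) with $A_0=1$ and $A_2=\beta_2$. ∎
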